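# Gradient Sparsification by Rounding to the Mean: A Short Proof of the Coding-Length Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Workers in distributed training can save bandwidth by sending sparse unbiased versions of their gradients. Wangni, Wang, Liu and Zhang showed that a $(\rho,s)$-approximately sparse gradient in $\mathbb R^d$ has such a version with second moment at most $1+\rho$ times as large and coding length at most $s(b+\log_2 d)+\min(\rho s\log_2 d,d)+b$, where a float costs $b$ bits. We prove this in a few lines without solving an optimization problem. Two supplements show that the optimal sparsification obeys the same bound, and that for $b\ge15$ a prefix code meets it with every sign and header bit counted.

## 1 Introduction

When stochastic optimization runs on many machines, sending a gradient can take longer than computing it. Wangni, Wang, Liu and Zhang [1] reduce this cost by deleting coordinates at random and rescaling the survivors. Their main theorem [1, Theorem 4], together with the sparsity bound on which it rests [1, Lemma 3], quantifies the saving when most of the $\ell_1$ mass lies on $s$ coordinates.

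Their argument has four steps. They apply the KKT conditions to a convex program, solve for the multiplier, derive an inequality that makes the resulting probabilities admissible, and estimate the ratio of norms obtained by summing those probabilities.

All four steps can be removed. We keep the $s$ largest coordinates, let $\tau$ be their mean magnitude, and round every other coordinate without bias to $0$ or $\pm\tau$. At this level, the approximate sparsity hypothesis says exactly that at most $\rho s$ small coordinates survive in expectation. Each survivor adds one to the support and $\tau^2$ to the squared norm. This single count therefore gives the sparsity, the variance and the coding length.

Section 3 gives the definitions, and Section 4 contains the whole proof. Section 5 gives two strengthenings that the proof does not need.

## 2 Related works

Keeping large entries and randomly rounding small ones to a common level is an established technique. It appears as the threshold sampling of Duffield, Lund and Thorup [2], and in the matrix sparsification of Arora, Hazan and Kale [3]. For gradients, one-level QSGD [4] and TernGrad [5] round at the levels $\|g\|_2$ and $\|g\|_\infty$. Following a top-$s$ step with an unbiased compression of the residual is an instance of the induced compressor of Horváth and Richtárik [6].

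A second line of work finds the best sparsifier for a given sparsity budget. It includes ATOMO [7] and the work of Barnes et al. [8]. Weare and Webber [9] also bound the error of the optimal sparsifier through the decay of the entries, which is close in content to [1, Lemma 3]. Like [1], these analyses begin by solving an optimization problem.

The closest precedent for our estimate comes from compressed sensing. Cai and Zhang [10] measure the tail of a vector against the mean magnitude of its largest entries, and bound the square of that mean as we do. They then write the tail as a convex combination of sparse vectors by induction (see also Xu and Xu [11]). We combine their choice of scale with the rounding of [2, 3]. Only expected sparsity is required here, so no induction is needed and $\rho s$ need not be an integer. The contribution is that these known ingredients prove the theorem of [1] directly, with its exact constants.

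## 3 Algorithms

Fix a gradient $g\in\mathbb R^d$. We assume $g\neq0$, since the zero vector is its own sparsification. Write $g_S$ for the restriction of $g$ to $S\subseteq[d]$. Given probabilities $p_1,\dots,p_d$, the sparsified vector has independent coordinates

$$
Q(g)_i=\begin{cases} g_i/p_i & \text{with probability } p_i,\\ 0&\text{otherwise.}\end{cases}
$$

We allow $p_i=0$ only when $g_i=0$, and read $0/0$ as $0$. Thus $\mathbb E\,Q(g)=g$.

### 3.1 Mathematical formulation

We have $\mathbb E\|Q(g)\|_0=\sum_i p_i$ and $\mathbb E\|Q(g)\|_2^2=\sum_i g_i^2/p_i$. The tradeoff studied in [1] is

$$
\min_p\ \sum_{i=1}^d p_i\qquad\text{s.t.}\qquad \sum_{i=1}^d\frac{g_i^2}{p_i}\le(1+\epsilon)\|g\|_2^2. \tag{1}
$$

The theorem asks for a sparsification that satisfies this constraint with $\epsilon=\rho$ and has a short encoding.

### 3.2 Sparsification algorithm

> **Algorithm 1** Rounding to the mean
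>
> **Input** $g\neq 0$ and an integer $1\le s\le d$.
>
> Let $S$ index $s$ coordinates of largest magnitude, and set $\tau=\|g_S\|_1/s$.
>
> Set $p_i=1$ for $i\in S$, and $p_i=|g_i|/\tau$ for $i\notin S$.

These are probabilities, because a magnitude outside $S$ cannot exceed the mean magnitude inside $S$.

### 3.3 Coding strategy

Suppose that $p_i=1$ on a set $A$, and $p_i=|g_i|/t$ off $A$ for some $t>0$. Every survivor off $A$ then equals $\pm t$, so one float describes all their magnitudes. The expected coding length used in [1, Eq. (13)] is

$$
\mathcal H=|A|(b+\log_2 d)+\min\Big(\log_2 d\sum_{i\notin A}p_i,\ d\Big)+b. \tag{2}
$$

The first term charges for the values and indices in $A$. The second charges for a sparse or a dense description of the other coordinates, and the third charges for $t$. We use the same measure. Algorithm 1 has this form with $A=S$ and $t=\tau$.

## 4 Theoretical guarantees on sparsity

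**Definition 1** ([1]). *Let $\rho\ge0$ and $s\in[d]$. The vector $g$ is $(\rho,s)$-approximately sparse if $\|g_{S^c}\|_1\le\rho\|g_S\|_1$ for some set $S$ of $s$ coordinates.*

If any set works, then so does the set $S$ of Algorithm 1, which maximizes the right side and minimizes the left. From now on $S$ denotes that set.

**Lemma 2.** *If $g$ is $(\rho,s)$-approximately sparse, the unbiased sparsification of Algorithm 1 satisfies*

$$
\mathbb E\|Q(g)\|_0\le(1+\rho)s,\qquad \mathbb E\|Q(g)\|_2^2\le(1+\rho)\|g_S\|_2^2\le(1+\rho)\|g\|_2^2 .
$$

*Proof.* The expected number of survivors outside $S$ is

$$
m:=\sum_{i\notin S}p_i=\frac{\|g_{S^c}\|_1}{\tau}\le\frac{\rho\|g_S\|_1}{\tau}=\rho s, \tag{3}
$$

which gives the first claim. Each of these survivors equals $\pm\tau$. Also $s\tau^2\le\|g_S\|_2^2$, since the square of a mean is at most the mean of the squares. Hence

$$
\mathbb E\|Q(g)\|_2^2=\|g_S\|_2^2+m\tau^2\le(1+\rho)\|g_S\|_2^2. \qquad\square
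$$

**Theorem 3** ([1, Theorem 4]). *If $g$ is $(\rho,s)$-approximately sparse and a float costs $b$ bits, the sparsification in Lemma 2 has coding length*

$$
\mathcal H\le s(b+\log_2 d)+\min(\rho s\log_2 d,\ d)+b .
$$

*Proof.* Substitute $|A|=s$ and (3) into (2). $\square$

This completes the proof of Lemma 3 and Theorem 4 of [1], for all $d$, $s$, $\rho$ and $b$.

**Remark 1.** The bounds also cover the particular probabilities displayed in the proof in [1]. If $g_{S^c}=0$, those agree with ours. Otherwise they replace $\tau$ by the level $t_0$ at which the second moment $\|g_S\|_2^2+t_0\|g_{S^c}\|_1$ equals $(1+\rho)\|g\|_2^2$. Lemma 2 gives $t_0\ge\tau$, and raising the level can only lower the probabilities and the length (2).

## 5 Guarantees for the optimal sparsification

### 5.1 Sparsity and coding length

The exact solution of (1) need not keep all of $S$, so it can differ from both sparsifications above. It nevertheless inherits their bounds. We identify it by the termwise minimization familiar from threshold sampling [2].

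**Proposition 4.** *Let $g$ be $(\rho,s)$-approximately sparse. Problem (1) with $\epsilon=\rho$ has a unique solution $q$, which has the form in Section 3.3 for some $A$ and $t$. We have $|A|\le s$, with strict inequality if $\rho>0$, and*

$$
N:=\sum_i q_i\le\min\big((1+\rho)s,\ \sqrt{sd}\big).
$$

*Its coding length satisfies the bound of Theorem 3.*

*Proof.* If $\rho=0$, then $g$ has at most $s$ nonzero coordinates, and the constraint forces all of them to be kept. The solution is the indicator of $A=\operatorname{supp}(g)$, and every claim follows.

Let $\rho>0$. The function $V(t)=\sum_i|g_i|\max(t-|g_i|,0)$ is continuous and unbounded, with $V(0)=0$. Choose $t>0$ with $V(t)=\rho\|g\|_2^2$, and put

$$
q_i=\min(1,|g_i|/t),\qquad A=\{i:|g_i|>t\}.
$$

Then $\sum_i g_i^2/q_i=\|g\|_2^2+V(t)$, so $q$ meets the constraint with equality. Each $q_i$ is the unique admissible probability $x$ minimizing $t^2x+g_i^2/x$. Summing over $i$ shows that $\sum_iq_i<\sum_ip_i$ for every feasible $p\ne q$.

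Comparison with Lemma 2 gives $N\le(1+\rho)s$. Comparison with the feasible choice $p_i\equiv1/(1+\rho)$ gives $N\le d/(1+\rho)$. Multiplying these bounds gives $N^2\le sd$.

If $|A|\ge s$, then $S\subseteq A$, so $t<\tau$. By (3),

$$
V(t)\le t\|g_{S^c}\|_1\le \rho s\tau t<\rho s\tau^2\le\rho\|g\|_2^2,
$$

a contradiction. Thus $|A|<s$. Finally, (2) can be rewritten as

$$
\mathcal H=(|A|+1)b+\min\big(N\log_2 d,\ |A|\log_2 d+d\big),
$$

and the bounds on $|A|$ and $N$ give the last claim. $\square$

### 5.2 Counting every bit

The measure (2) is idealized. Its sparse option does not charge for signs, and its dense option charges one bit for a ternary symbol.

The difference can matter. Let $g$ be uniform on $\{\pm1\}^d$ and let $\epsilon=1/2$. The optimal $Q(g)$ is uniform on $\{0,\pm\frac32\}^d$, so it has entropy $d\log_2 3$, while (2) is at most $d+b$.

The final bound in Theorem 3 still holds when every bit is counted. As in [1], we assume that a $b$-bit float represents a scalar without loss.

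**Theorem 5.** *There is a prefix code, depending only on $d$ and $b$, with the following property. For every $(\rho,s)$-approximately sparse $g$, it transmits the sparsification of Proposition 4 in at most*

$$
s(b+\log_2 d)+\min(\rho s\log_2 d,\ d)+15
$$

*bits in expectation. In particular, it meets the bound of Theorem 3 whenever $b\ge15$.*

*Proof.* Form a pattern $z\in\{0,+,-,*\}^d$ by writing $*$ on $A$ and the sign of $Q(g)_i$ elsewhere. Let $n(z)$ count the symbols other than $0$, so that $\mathbb E\,n(z)=N$. Send $z$, then the values on $A$, and then $t$ if a $+$ or $-$ occurs. This uses at most $s$ floats, because $|A|<s$ when $\rho>0$ and no sign occurs when $\rho=0$. The pattern determines how many floats follow, so it remains to give a prefix code for $z$.

For $0<w\le1$ we have $\sum_z w^{n(z)}=(1+3w)^d$. By Kraft's theorem [12, Section 5.2], any positive integers $\ell_z$ with $\sum_z2^{-\ell_z}\le1$ are the word lengths of a prefix code. We may therefore take

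$$
\ell_z=\big\lceil n(z)\log_2(1/w)+d\log_2(1+3w)\big\rceil .
$$

Use one flag bit to select the shorter of the words for $w=1/d$ and $w=1/8$. Since $d\log_2(1+3/d)\le3\log_2e<5$ and $\log_2(11/8)<1/2$, the expected cost of the pattern is at most

$$
2+\min\big(N\log_2 d+5,\ 3N+d/2\big).
$$

The first entry of the minimum is at most $(1+\rho)s\log_2 d+5$. For the second, Proposition 4 and the arithmetic–geometric mean inequality give

$$
3N+\frac d2\le3\sqrt{sd}+\frac d2\le d+\frac{9s}{2}\le d+s\log_2 d+13 .
$$

The last step uses $s\le d$ and $s\log_2(2^{9/2}/s)\le 2^{9/2}/(e\ln2)<13$, which follows from $\ln y\le y/e$. The pattern thus costs at most $s\log_2d+\min(\rho s\log_2d,d)+15$ bits in expectation. Adding $sb$ bits for the floats finishes the proof. $\square$

## 6 Conclusions

The sparsity and coding-length guarantees of Wangni et al. follow from one count, inequality (3), once the rounding level is the mean of the $s$ largest magnitudes. The proof uses no multipliers, closed-form solution or search for an admissible cutoff. A comparison argument transfers the guarantees to the optimal sparsification. For that sparsification the stated bound is also met by a prefix code, in every dimension, whenever floats have at least 15 bits.
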